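# A one-identity proof of the equivalence of Oja's algorithm and GROUSE

Claude

*Autonomous unpublished manuscript*

## Abstract

Balzano (2022) proved that three methods for streaming PCA visit the same subspaces once their step sizes are matched: Oja's algorithm, GROUSE, and projected gradient descent on the Frobenius norm objective. We prove this theorem in full by expanding one product of three matrices. Each update is the current iterate multiplied on both sides. The left factor is common to the three methods and depends on the iterate only through its span. The right factor is invertible, so it does not affect the span. The proof needs no change of basis, explicit orthonormalization, or comparison of angles. The same product shows that, under polar orthonormalization, the iterates are equal as matrices.

## 1 INTRODUCTION

Oja's algorithm (Oja, 1982) tracks a principal subspace by taking a Euclidean gradient step and orthonormalizing the result. GROUSE (Balzano et al., 2010) follows a geodesic of the Grassmannian instead. Balzano (2022, Theorem 1) showed that an explicit change of step size makes their subspaces coincide at every iteration, for every data stream. The theorem also covers a third method, called PGF there and Matrix Krasulina by Tang (2019). It allows convergence guarantees to be transferred among the three.

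The original proof builds an orthogonal basis adapted to the current sample and rewrites each update in that basis. It then orthonormalizes two of the updates, computes three angles, and solves for the step sizes that make the angles agree. This note replaces those steps with one identity, Eq (7), which has a free scalar parameter. The three algorithms are three values of that parameter.

## 2 PROBLEM FORMULATION

Let $x_0,x_1,\ldots\in\mathbb{R}^d$ be arbitrary and let $0<k<d$. Streaming PCA maintains a $d\times k$ matrix $U$ with $U^TU=I$, whose column space $\operatorname{span}(U)$ estimates the principal subspace of the data. For a sample $x$, the weights, projection, and residual are

$$w=U^Tx,\qquad p=Uw,\qquad r=x-p .$$

They satisfy

$$p^TU=w^T,\qquad \|p\|=\|w\|,\qquad U^Tr=0. \tag{1}$$

Since $p$ is the orthogonal projection of $x$ onto $\operatorname{span}(U)$, the quantities $p$, $r$, and $\|w\|$ depend on $U$ only through its span.

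Up to a factor of two, $xw^T$ is the gradient of the trace objective $\|U^Tx\|^2$, and $-rw^T$ is the gradient of the Frobenius norm objective $\|x-UU^Tx\|^2$. Oja's algorithm uses the first gradient. GROUSE and PGF use the second.

### 2.1 Related Work

The theorem and its step sizes are due to Balzano (2022), whose proof is the only earlier one of the full statement that we know. Approximate versions came first. Wang et al. (2018) found that Oja's algorithm and GROUSE have the same high-dimensional limit. Tripuraneni et al. (2018) matched Oja's update with Riemannian gradient descent up to terms of second order in the step size.

Among exact results, Balzano and Wright (2013) used an adapted basis to relate GROUSE to the incremental SVD. Zimmermann (2017) showed that a rank-one modification of a subspace is a geodesic step, which can be specialized to compare one step of the present algorithms. He gives two derivations: one by an adapted basis and Gram–Schmidt (his Section 3), and one by comparing orthogonal projectors (his Theorem 4.5). Having shown that the ranges agree, he also notes that the two bases differ by a right factor of the form identity plus rank one.

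The closest algebra is that of Amid and Warmuth (2020). In deriving an implicit Krasulina method that never orthonormalizes, they use the Sherman–Morrison formula to obtain, in our notation,

$$(U+\eta xw^T)(I+\eta ww^T)^{-1}=U+\frac{\eta}{1+\eta\|w\|^2}\,rw^T .$$

This already contains the one-step relation between Oja's algorithm and PGF, and we claim no novelty for that case. Removing such a right factor is also the standard passage to an affine chart of the Grassmannian (Absil et al., 2004). Writing Oja's update as a left multiplication is familiar from its convergence analysis (Allen-Zhu and Li, 2017).

What this note adds is a single factorization that covers GROUSE as well, with a common left factor that carries the induction over time. The proof does not rely on any of the results above.

## 3 ALGORITHMS AND RESULT

Let $\Pi$ be any rule that returns an orthonormal basis for the column space of a matrix of full column rank. The rule may differ between algorithms and between iterations. At time $t$, each algorithm computes $w_t,p_t,r_t$ from $x_t$ and its own iterate $U_t$, and then updates as follows.

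**Algorithm 1 (Oja).**
$$U_{t+1}=\Pi\big(U_t+\eta_t x_tw_t^T\big). \tag{2}$$

**Algorithm 2 (GROUSE).** With $\phi_t=\theta_t\|r_t\|\|p_t\|$,
$$U_{t+1}=U_t+\frac{\cos\phi_t-1}{\|p_t\|\|w_t\|}\,p_tw_t^T+\frac{\sin\phi_t}{\|r_t\|\|w_t\|}\,r_tw_t^T. \tag{3}$$

**Algorithm 3 (PGF).**
$$U_{t+1}=\Pi\big(U_t+\gamma_t r_tw_t^T\big). \tag{4}$$

If $w_t=0$ or $r_t=0$, the gradient used by GROUSE vanishes. We then read Eq (3) as $U_{t+1}=U_t$, and $\theta_t$ is not needed.

The case $k=1$ shows the idea. There $w$ is a scalar, and with the step sizes below all three updates are multiples of the vector $U+\gamma wr$. Before normalization, the multipliers are $1+\eta w^2$, $\cos\phi$, and $1$. For general $k$, the multiplier becomes a $k\times k$ matrix acting on the right.

**Theorem 1** (Balzano, 2022). *Run Algorithms 1–3 on the same data from the same $d\times k$ matrix $U_0$ with orthonormal columns. Let the step sizes $\eta_t>0$ be arbitrary, and set*

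$$\gamma_t=\frac{\eta_t}{1+\eta_t\|w_t\|^2},\qquad \theta_t=\frac{1}{\|r_t\|\|w_t\|}\arctan\left(\frac{\eta_t\|r_t\|\|w_t\|}{1+\eta_t\|w_t\|^2}\right). \tag{5}$$

*Then, for every $t$,*

$$\operatorname{span}(U_t^{\mathrm{oja}})=\operatorname{span}(U_t^{\mathrm{grouse}})=\operatorname{span}(U_t^{\mathrm{pgf}}). \tag{6}$$

*Proof.* Consider one step from any $U$ with orthonormal columns, and omit the index $t$. For a scalar $\alpha$, put $c=1+\alpha\|w\|^2$. Since $p^TU=w^T$ and $Uw=p$,

$$M:=(I+\gamma rp^T)\,U\,(I+\alpha ww^T)=U+\alpha\,pw^T+\gamma c\,rw^T. \tag{7}$$

We have $x=p+r$, and Eq (5) says that $\phi=\arctan(\gamma\|r\|\|w\|)$. So $M$ is each algorithm's update, before any application of $\Pi$, for the following choices of $\alpha$:

| | $\alpha$ | $c$ | $\gamma c$ |
|---|---|---|---|
| Oja | $\eta$ | $1+\eta\lVert w\rVert^2$ | $\eta$ |
| GROUSE | $(\cos\phi-1)/\lVert w\rVert^2$ | $\cos\phi$ | $\sin\phi/(\lVert r\rVert\lVert w\rVert)$ |
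| PGF | $0$ | $1$ | $\gamma$ |

The matrix $I+\alpha ww^T$ fixes every vector of $w^\perp$ and multiplies $w$ by $c$. In each row $c>0$, so this matrix is invertible. Every algorithm therefore satisfies

$$\operatorname{span}(U_{t+1})=(I+\gamma_t r_tp_t^T)\operatorname{span}(U_t). \tag{8}$$

This includes a GROUSE step with $w_t=0$ or $r_t=0$, since then $r_tp_t^T=0$. The quantities $\gamma_t,r_t,p_t$ depend on $U_t$ only through its span. Thus the three sequences of subspaces obey the same recursion from the same starting point, which gives Eq (6).

For completeness, we check that each step again produces $k$ orthonormal columns. By Eq (1),

$$M^TM=(I+\alpha ww^T)\,(I+\gamma^2\|r\|^2ww^T)\,(I+\alpha ww^T). \tag{9}$$

This matrix fixes every vector of $w^\perp$ and multiplies $w$ by $c^2(1+\gamma^2\|r\|^2\|w\|^2)$. That number is positive, so $M$ has full column rank and $\Pi$ applies. For GROUSE it equals $\cos^2\phi\,(1+\tan^2\phi)=1$, so $M^TM=I$. $\square$

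## 4 CONSEQUENCES OF THE FACTORIZATION

We record one strengthening of Theorem 1. We then check the two variants that Balzano (2022) uses to transfer convergence results.

### 4.1 Equality of the matrices

**Corollary 2.** *In Theorem 1, suppose that $\Pi(M)=M(M^TM)^{-1/2}$. Then $U_t^{\mathrm{oja}}=U_t^{\mathrm{grouse}}=U_t^{\mathrm{pgf}}$ for every $t$.*

*Proof.* Suppose all three iterates equal $U$. Write $M=NC$, where $N=U+\gamma rw^T$ and $C=I+\alpha ww^T$. The matrices $C$ and $N^TN=I+\gamma^2\|r\|^2ww^T$ are positive definite and commute. Hence

$$\Pi(M)=NC\,C^{-1}(N^TN)^{-1/2}=\Pi(N),$$

which does not depend on $\alpha$. For GROUSE we have $M=\Pi(M)$, because $M^TM=I$. If $w=0$ or $r=0$, then $\Pi(N)=U$, which is again the GROUSE iterate. Induction completes the proof. $\square$

Orthonormalizing through the inverse square root of an identity-plus-rank-one matrix is an older device in subspace tracking (Abed-Meraim et al., 2000). Corollary 2 identifies its output in this setting with GROUSE.

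### 4.2 Compressively sampled or missing data

Suppose only $y=Ax$ is observed, for a known matrix $A$ that may vary with $t$. Let $w$ minimize $\|y-AUw\|$, taking the minimizer of least norm if there are several. The algorithms then use

$$p=Uw,\qquad r=A^T(y-Ap),$$

and Oja's update uses $p+r$ in place of $x$.

The normal equations give $U^Tr=0$, so Eq (1) still holds. Also, $p$ is the least-norm minimizer of $\|y-Av\|$ over $v\in\operatorname{span}(U)$. Hence $p$, $r$, and $\|w\|$ still depend on $U$ only through its span. The proofs of Theorem 1 and Corollary 2 apply unchanged.

### 4.3 Starting from a GROUSE or PGF step size

The proof of Theorem 1 needs only the relations

$$\gamma(1+\eta\|w\|^2)=\eta,\qquad \tan\phi=\gamma\|r\|\|w\|,$$

together with $c\neq0$ in each row of the table. It can therefore be read in reverse. Assume $w,r\ne0$, since otherwise no algorithm changes the subspace.

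- A GROUSE step with $\cos\phi\ne0$ is matched by the PGF step $\gamma=\tan\phi/(\|r\|\|w\|)$.
- A PGF step $\gamma$ is matched by the GROUSE angle $\phi=\arctan(\gamma\|r\|\|w\|)$.
- If $\gamma\|w\|^2\neq1$, both are matched by the Oja step $\eta=\gamma/(1-\gamma\|w\|^2)$, for which $c=1/(1-\gamma\|w\|^2)\neq0$.

These formulas can return negative step sizes. In particular, $\eta>0$ exactly when $0<\gamma\|w\|^2<1$.

## 5 DISCUSSION AND CONCLUSION

With matched step sizes, Oja's algorithm, GROUSE, and PGF are three ways of choosing bases for the subspace recursion (8). The step sizes can be read from Eq (7): an update $U+(\alpha p+\beta r)w^T$ has the same span as a PGF step of size $\beta/(1+\alpha\|w\|^2)$, whenever the denominator is nonzero.

The factorization also handles a point that the original induction leaves implicit. After one step the algorithms generally hold different bases of their common subspace, so a comparison of updates from a shared matrix must be supplemented by independence of the basis. Eq (8) involves only subspaces, so it needs no such supplement.

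## References

K. Abed-Meraim, S. Attallah, A. Chkeif, and Y. Hua. Orthogonal Oja algorithm. *IEEE Signal Processing Letters*, 7(5):116–119, 2000.

P.-A. Absil, R. Mahony, and R. Sepulchre. Riemannian geometry of Grassmann manifolds with a view on algorithmic computation. *Acta Applicandae Mathematicae*, 80(2):199–220, 2004.

Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate. In *FOCS*, pages 487–492, 2017.

E. Amid and M. K. Warmuth. An implicit form of Krasulina's k-PCA update without the orthonormality constraint. In *AAAI*, volume 34, pages 3179–3186, 2020.

L. Balzano. On the equivalence of Oja's algorithm and GROUSE. In *AISTATS*, PMLR 151, pages 7014–7030, 2022.

L. Balzano, R. Nowak, and B. Recht. Online identification and tracking of subspaces from highly incomplete information. In *48th Annual Allerton Conference*, pages 704–711, 2010.

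L. Balzano and S. J. Wright. On GROUSE and incremental SVD. In *IEEE CAMSAP*, 2013.

E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15(3):267–273, 1982.

C. Tang. Exponentially convergent stochastic k-PCA without variance reduction. In *NeurIPS*, volume 32, pages 12393–12404, 2019.

N. Tripuraneni, N. Flammarion, F. Bach, and M. I. Jordan. Averaging stochastic gradient descent on Riemannian manifolds. In *COLT*, pages 650–687, 2018.

C. Wang, Y. C. Eldar, and Y. M. Lu. Subspace estimation from incomplete observations: A high-dimensional analysis. *IEEE Journal of Selected Topics in Signal Processing*, 12(6):1240–1252, 2018.

R. Zimmermann. A geometric note on subspace updates and orthogonal matrix decompositions under rank-one modifications. arXiv:1711.08235, 2017.
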